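# Maximum closure with a weight constraint on planar precedence graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric *Maximum Closure Problem* finds the most profitable closed set only for those total weights at which the profit–weight curve touches its concave envelope. We consider all the other weights, for planar precedence graphs with profits of arbitrary sign and nonnegative weights. We present a deterministic algorithm (*Stack-and-Refill*, `SaR`) that runs in polynomial time for every fixed $\varepsilon>0$ and outputs a list of closed sets. For every closed set of the graph, the list contains one with *at least the same profit*, whose weight differs by at most $\varepsilon$ times the total weight of the graph. The same guarantee holds for directed cuts in planar graphs with arbitrary vertex costs. In particular, a planar graph can be split in polynomial time into two parts, each with at most a fraction $1/2+\varepsilon$ of the weight, by a cut that costs no more than a minimum bisection. This removes the factor $1+\varepsilon$ on the cost from the bicriteria scheme of Fox, Klein and Mozes. The exponent of the running time grows very quickly with $1/\varepsilon$.

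## 1 Introduction

Let $G=(V,A)$ be a directed acyclic graph with $n$ vertices. A set $S\subseteq V$ is *closed* if $i\in S$ and $(i,j)\in A$ imply $j\in S$. Each vertex $i$ has an integer profit $p_i$, of either sign, and an integer weight $w_i\ge0$. We write $P(S)$ and $W(S)$ for the totals over $S$, call $P(S)/W(S)$ the *ratio* of $S$, and put
$$P_\rho(S)=P(S)-\rho W(S).$$
The parametric Maximum Closure Problem asks for a closed set maximizing $P_\rho$, for every real $\rho$. Its solution has the following well-known form [5, 8, 11].

**Proposition 1.** *If the weights are positive, one can compute in polynomial time a partition of $V$ into closure layers $\mathcal I_1,\dots,\mathcal I_k$, of strictly decreasing ratio, with the following properties. For every $\rho$, the union of the layers of ratio at least $\rho$ is the largest closed set maximizing $P_\rho$. No nonempty closed set of $G[\mathcal I_r]$ has a larger ratio than $\mathcal I_r$.*

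Each of the *nested closures* $\emptyset,\ \mathcal I_1,\ \mathcal I_1\cup\mathcal I_2,\dots$ is the most profitable closed set of its own weight. However, a single layer may contain most of the graph. The nested closures then give no useful solution to
$$\max\{P(S):\ S\text{ closed},\ B_1\le W(S)\le B_2\}.\tag{1}$$
In open-pit mine design this difficulty is called the *gap problem* [16]. With profits of both signs, any algorithm for (1) has to relax the weight constraint.

**Observation 1.** Even when $G$ is a star and $B_1=0$, it is NP-hard to decide whether the optimum of (1) is positive. Given a knapsack instance with target profit $t\ge1$, let every item require a new vertex of weight $0$ and profit $1-t$.

We prove that on planar graphs an arbitrarily small relaxation of the weight constraint is enough to reach the full optimal profit.

### 1.1 Related work

Nested closures go back to Lerchs and Grossmann [15]. Two consecutive ones solve the linear relaxation of the budgeted problem, a fact exploited by Chicoisne et al. [3]. Dose, Furini and Locatelli [5] compute all closure layers of a directed forest in $O(n\log n)$ time. They propose richer graph classes and finite arc capacities as directions for further work, and their paper is our starting point.

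For $B_1=0$, problem (1) is the precedence-constrained knapsack problem. Pseudo-polynomial algorithms and approximation schemes are known for rooted trees [13] and two-dimensional orders [14]; see [1] for general graphs. Algorithms that attain the optimal value while slightly violating a constraint are called *dual approximation* algorithms, after Hochbaum and Shmoys [12].

With profits of both signs, problem (1) on planar graphs contains planar minimum bisection (Section 6). Rao [19] and Park and Phillips [17] find sparse cuts in planar graphs by searching for cycles in the dual graph. Garg, Saran and Vazirani [9] obtain a 2-approximation for $1/3$-balanced cuts. Bisection is solvable exactly on solid grids [6]. To our knowledge, the best result for general planar graphs is that of Fox, Klein and Mozes [7]. For undirected graphs with nonnegative edge costs, they find in polynomial time a cut with imbalance $\varepsilon$ and cost at most $1+\varepsilon$ times that of a minimum bisection. They also allow other target weights.

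Two of our tools have close precedents. The relaxation of Section 2 lets a solution overlap itself, as happens with the closed walks of [17]. Its dynamic program is related to that of Shor and Van Wyk [20] for self-overlapping curves. The crossing-parity argument of Section 4 adapts one used for pseudo-disks by Buzaglo, Pinchasi and Rote [2].

### 1.2 Statement of contributions

Our main result is Theorem 11. For planar $G$ and fixed $\varepsilon>0$, algorithm `SaR` computes in polynomial time a list of closed sets such that, for every closed set $S^*$, some listed $S$ satisfies
$$P(S)\ge P(S^*),\qquad |W(S)-W(S^*)|\le\varepsilon W(V).$$
Section 6 transfers this to cuts with finite capacities. Compared with [7], there is no loss in the cost, the graph may be directed, and vertices may carry costs of either sign. The slack is relative to $W(V)$, not to $W(S^*)$, and the algorithm is of theoretical interest only.

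The proof has three ingredients.

1. A dynamic program solves a relaxation in which a vertex may be selected several times (Section 2).
2. Repeated vertices can be exchanged for unselected ones without losing profit, unless the relaxed solution overfills certain locally optimal sets, which we call *hulls*. The exchange is analyzed through closure layers (Section 3).
3. In a planar graph, only a bounded number of hulls can be pairwise far apart in weight (Section 4).

Consequently, a bounded number of extra constraints in the dynamic program controls the overfilling of all hulls. Section 5 turns this into the algorithm.

## 2 A relaxation solved by dynamic programming

### 2.1 Notation and definitions

**Definition 1.** An instance is *normalized*, with denominator $L$, if:

- the weights are positive integer multiples of $1/L$, and $W(V)\le1$;
- the vertices are placed on a circle, and the arcs are divided into two *pages*, so that no two arcs of the same page cross when drawn as chords.

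The proof of Theorem 11 reduces every planar instance to a normalized one. Until then all instances are normalized, and "polynomial" means polynomial in $L$ and in the encoding length of the profits. Deleting vertices or reversing all arcs preserves normalization. If $K$ is closed, then $S\subseteq V\setminus K$ is closed in $G-K$ exactly when $K\cup S$ is closed in $G$.

**Definition 2.** A *stack* is a vector $x\in\mathbb Z_{\ge0}^V$ with $x_i\le x_j$ for every arc $(i,j)$. Its *levels* are the closed sets $S_j=\{i:x_i\ge j\}$ for $j\ge1$, so that $x=\sum_j\mathbf 1_{S_j}$. We write
$$P(x)=\sum_{i\in V}p_ix_i,\qquad W_Y(x)=\sum_{i\in Y}w_ix_i,\qquad W(x)=W_V(x).$$

**Definition 3.** A finite family of stacks is *tractable* if, for every fixed $N$, a linear function can be maximized over it in polynomial time subject to $N$ constraints of the form $b\le W_Y(x)\le b'$. This includes detecting infeasibility.

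### 2.2 Closed sets with few holes

For $a\in\{1,2\}$, let $G_a^+$ be the undirected graph formed by the arcs of page $a$ and by edges joining consecutive vertices of the circle. Let $G^+=G_1^+\cup G_2^+$. The *holes* of a set $C$ that is connected in $G^+$ are the components of $G^+-C$.

An *interval* is a nonempty proper subset of $V$ consisting of consecutive vertices. The *gaps* of a nonempty proper subset of $V$ are the maximal intervals of its complement. An interval is *$a$-free* if no arc of page $a$ enters it from outside. A nonempty family of disjoint, pairwise non-consecutive intervals is *$a$-admissible* if all gaps of its union are $a$-free. No arc of page $a$ leaves such a union.

**Definition 4.** An *assembly* is a connected bipartite multigraph, with sides $1$ and $2$, whose edges carry intervals. At each node of side $a$, the incident edges must carry distinct intervals forming an $a$-admissible family. The *vector* of the assembly is the sum, over its edges, of the indicator vectors of their intervals. Its *rank* is the number of edges minus the number of nodes plus one.

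Summing over the nodes of side $a$ shows that this vector satisfies the precedence constraints of page $a$. It is therefore a stack. Let $\mathcal X_k(G)$ consist of $\mathbf 1_V$ and of all sums $x$ of vectors of assemblies of rank at most $k$, subject to $W(x)\le1$. The empty sum is allowed.

**Lemma 2.** *If $S$ is closed and every component of $G^+[S]$ has at most $k+1$ holes, then $\mathbf 1_S\in\mathcal X_k(G)$.*

*Proof.* The components are closed, so it suffices to treat one component $C\ne V$. Call its maximal intervals *runs*, and let $q$ be their number. Call the components of $G_a^+[C]$ *$a$-blocks*, and let $b_a$ be their number. Take the blocks as nodes, and let each run be an edge joining its 1-block to its 2-block. This multigraph is connected, has vector $\mathbf 1_C$, and has rank $q-b_1-b_2+1$.

No edge of $G_a^+$ joins two different gaps of an $a$-block. Such a chord would have vertices of the block on both sides, and would cross an edge of the block. Moreover, no arc of page $a$ leaves the block, because $C$ is closed. Hence the gaps of the block are $a$-free, and the multigraph is an assembly.

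Delete the $a$-blocks from $G_a^+$ one at a time. A block with $s$ runs has a neighbor outside $C$ in each of its $s$ gaps, and its deletion separates these neighbors. It therefore increases the number of components by at least $s-1$. Thus $G_a^+-C$ has at least $q+1-b_a$ components. Starting from the $q$ gaps of $C$, page $a$ performs at most $b_a-1$ merges of components. So $C$ has at least $q-b_1-b_2+2$ holes, and the rank is at most $k$. ∎

**Lemma 3.** *For fixed $k$, the family $\mathcal X_k(G)$ is tractable.*

*Proof.* For an interval $T$, define an *$(a,T)$-structure* recursively as one of the following:

1. the interval $T$ alone, provided it is $a$-free;
2. a division of $T$ into consecutive intervals $T',J,T''$ with $T'$ $a$-free, together with a $(3-a,V\setminus J)$-structure and an $(a,T'')$-structure.

Its vector is $0$ in the first case. In the second case it is $\mathbf 1_J$ plus the vectors of the two substructures.

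An $(a,V\setminus I)$-structure describes a node of side $a$ with an incident edge carrying $I$. It lists the other intervals at that node in circular order, each with the subtree hanging from it. So an assembly of rank $0$ is given by an interval $I$, a $(1,V\setminus I)$-structure and a $(2,V\setminus I)$-structure.

For rank $\ell\le k$, enumerate the intervals $J_1,\dots,J_\ell$ carried by the edges outside a spanning tree. When $J=J_h$ in the second case, allow the $(3-a,V\setminus J)$-structure to be replaced by a loose end with label $(h,a)$. Require each of the $2\ell$ labels to occur exactly once. Identifying the two loose edges with the same $h$, and subtracting $\sum_h\mathbf 1_{J_h}$ from the vector, produces exactly the assemblies of rank $\ell$.

Let $Y_1,\dots,Y_N$ be the sets appearing in the constraints. We store a best structure for each pair $(a,T)$, each set of used labels, and each value of $(W,W_{Y_1},\dots,W_{Y_N})$ with $W\le k+1$. The table has polynomial size. Substructures have strictly smaller weight, so it can be filled in order of increasing weight. This gives the best assembly for each value of $(W,W_{Y_1},\dots,W_{Y_N})$. A knapsack recursion over these values gives the best sum of assemblies. The vector $\mathbf 1_V$ is checked separately. ∎

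### 2.3 Closed sets with many holes

A closed set may have many light holes. We fill them, and then remove the added weight again in an order that does not depend on the set.

**Proposition 4.** *For fixed $\gamma>0$, one can construct in polynomial time a description of a tractable family $\mathcal X$ with the following property. For every closed $S^*$ and every real $\rho$, there is a closed $S^\circ$ with*
$$\mathbf 1_{S^\circ}\in\mathcal X,\qquad P_\rho(S^\circ)\ge P_\rho(S^*),\qquad |W(S^\circ)-W(S^*)|\le\gamma.$$

*Proof.* Call a nonempty proper subset $D\subset V$ a *patch* if $W(D)\le\gamma$, the set $V\setminus D$ is closed, and both $D$ and $V\setminus D$ are connected in $G^+$. By Lemma 2, $\mathbf 1_D\in\mathcal X_0(G^{\rm rev})$, where $G^{\rm rev}$ is $G$ with its arcs reversed.

*The removal order.* We build closed sets $V=U_0\supset U_1\supset\dots\supset U_q$. Given $U=U_{t-1}$, consider all nested closures $M$ of $G[U]$, and all $z\in\mathcal X_0(G^{\rm rev})$ with $W(z)\le\gamma$ and $W_{U\setminus M}(z)>0$. If there is no such pair, stop. Otherwise choose a pair minimizing
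$$\Big(\sum_{i\in U\setminus M}p_iz_i\Big)\Big/W_{U\setminus M}(z).$$
Lemma 3 allows this, by trying every value of the denominator.

For some level $Z$ of $z$, the set $E=(Z\cap U)\setminus M$ is nonempty and has ratio at most this minimum. Also $W(E)\le\gamma$, and $U\setminus E$ is closed. Obtain $U_t$ by deleting from $U$ the last closure layer of $G[E]$, and let $r_t$ be the ratio of that layer. The construction and Proposition 1 give the following properties.

- (a) If $S$ is closed and $\lambda\ge r_t$, then $P_\lambda(S\cap U_t)\ge P_\lambda(S\cap U_{t-1})$.
- (b) For every patch $D$ and every nested closure $M$ of $G[U_{t-1}]$, we have $P_{r_t}\big((D\cap U_{t-1})\setminus M\big)\ge0$.
- (c) Each step removes weight at most $\gamma$, and $U_q$ meets no patch.

Let $\mathcal X$ consist of the vectors obtained from members of $\mathcal X_{\lceil1/\gamma\rceil}(G)$ by setting all coordinates outside some $U_t$ to zero. These are stacks, and $\mathcal X$ is tractable by Lemma 3.

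*Filling the holes.* Start with $S=S^*$. While some component $C$ of $G^+[S]$ has a hole $D$ of weight at most $\gamma$, replace $S$ by $S\cup D$. All neighbors of $D$ lie in the closed set $C$. Hence $D$ is a patch, and both $S\cup D$ and $S\cap D$ are closed. Each step enlarges $S$, because the neighbors of $C$ are not in $S$. Every component of the final set $S^+$ has fewer than $1/\gamma$ holes. By Lemma 2, $\mathbf 1_{S^+\cap U_t}\in\mathcal X$ for all $t$.

If $S^+=S^*$, we are done. Otherwise let $t\ge1$ be the first index with $W(S^+\cap U_t)\le W(S^*)$; it exists by (c). Let $\lambda=r_j$ be the largest of $r_1,\dots,r_t$. Put $U=U_{j-1}$, and let $M$ be a nested closure of $G[U]$ maximizing $P_\lambda$.

Consider one filling step, from $S$ to $S\cup D$, and put $F=(D\setminus S)\cap U$. The sets $M\setminus F$ and $M\cup(S\cap D\cap U)$ are closed. The optimality of $M$ gives
$$P_\lambda(F\cap M)\ge0,\qquad P_\lambda\big((S\cap D\cap U)\setminus M\big)\le0.$$
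Together with (b), these imply
$$P_\lambda(F)\ge P_\lambda(F\setminus M)\ge P_\lambda\big((D\cap U)\setminus M\big)\ge0.$$
Summing over the filling steps and using (a), we obtain, for $s\in\{t-1,t\}$,
$$P_\lambda(S^+\cap U_s)\ge P_\lambda(S^+\cap U)\ge P_\lambda(S^*\cap U)\ge P_\lambda(S^*).$$
The weights of these two sets lie on either side of $W(S^*)$, within distance $\gamma$. Since $P_\rho=P_\lambda+(\lambda-\rho)W$, we may take $S^\circ=S^+\cap U_{t-1}$ if $\lambda\ge\rho$, and $S^\circ=S^+\cap U_t$ otherwise. ∎

## 3 From stacks to closed sets

From now on $\sigma\in(0,1)$ is a fixed rational number.

### 3.1 Solid sets and hulls

**Definition 5.** A closed set $H$ is *$\rho$-solid* if $P_\rho(H\setminus S)\ge0$ for every closed $S$. A closed set $R$ is *$(\rho,s)$-saturated* if every nonempty closed set of $G-R$ of weight at most $s$ has ratio less than $\rho$.

Thus adding a $\rho$-solid set to any closed set earns at least $\rho$ per unit of added weight. A $\rho$-solid set is also $\rho'$-solid for every $\rho'\le\rho$.

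**Definition 6.** For closed $R$, let $\operatorname{core}_\rho(R)$ be the union of the closure layers of $G[R]$ of ratio at least $\rho$. A *$\rho$-hull* is a set $\operatorname{core}_\rho(R)$ for which $R$ is $(\rho,\sigma)$-saturated.

**Lemma 5.**

- (a) *If $K$ is $\rho$-solid in $G$ and $E$ is $\rho$-solid in $G-K$, then $K\cup E$ is $\rho$-solid in $G$.*
- (b) *The set $\operatorname{core}_\rho(R)$ is the largest $\rho$-solid subset of $R$.*
- (c) *If $H$ is $\rho$-solid and $H'$ is a $\rho$-hull, then every connected component of $G[H\setminus H']$, ignoring directions, has weight greater than $\sigma$. In particular, $W(H\setminus H')\le\sigma$ implies $H\subseteq H'$.*

*Proof.* Part (a) follows by splitting $(K\cup E)\setminus S$ into $K\setminus S$ and $E\setminus S$.

For (b), recall that $M=\operatorname{core}_\rho(R)$ is the largest maximizer of $P_\rho$ among closed subsets of $R$. Comparing it with $M\cap S$ shows that it is $\rho$-solid. If $H\subseteq R$ is $\rho$-solid, then $M\cup H$ is also a maximizer, so $H\subseteq M$.

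For (c), write $H'=\operatorname{core}_\rho(R)$ with $R$ $(\rho,\sigma)$-saturated. Suppose that a component $D$ has weight at most $\sigma$. It is closed in $G-H'$. For every closed set $S$ of $G-H'$, the set $H'\cup S\cup(H\setminus D)$ is closed in $G$, and removing it from $H$ leaves $D\setminus S$. Hence $D$ is $\rho$-solid in $G-H'$, and $H'\cup D$ is $\rho$-solid by (a). In particular $P_\rho(D\setminus R)\ge0$. Saturation forces $D\subseteq R$, which contradicts (b). ∎

### 3.2 Greedy chains

**Lemma 6.** *For fixed $s>0$ and any closed $R_0$, one can compute in polynomial time closed sets $R_0\subset\dots\subset R_q$ with the following properties, where $\rho_t$ is the ratio of $R_t\setminus R_{t-1}$.*

- *The step $R_t\setminus R_{t-1}$ has weight at most $2s$ and is $\rho_t$-solid in $G-R_{t-1}$.*
- *Every nonempty closed set of $G-R_{t-1}$ of weight at most $s$ has ratio at most $\rho_t$.*
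- *The graph $G-R_q$ has no nonempty closed set of weight at most $s$.*

*Proof.* Stop when $G-R_{t-1}$ has no sink of weight at most $s$. Otherwise, let $\rho^*$ be the largest ratio of a nonempty closed set of weight at most $s$ in that graph. Apply Proposition 4 to it with $\gamma=s$. For each $\rho<\rho^*$, the family contains a stack $x$ with $P(x)-\rho W(x)>0$ and $W(x)\le2s$. As the family is finite, some member with $0<W(x)\le2s$ has $P(x)/W(x)\ge\rho^*$.

We find such a member by maximizing $P(x)$ for each value of $W(x)$ and keeping the best ratio. One of its nonempty levels $S$ has ratio at least $\rho^*$. Take the first closure layer of $G[S]$ as the next step. ∎

We call this the *greedy chain from $R_0$ at scale $s$*. Let $R(\rho)=R_{t-1}$, where $t$ is the first index with $\rho_t<\rho$, and let $R(\rho)=R_q$ if there is no such index. Then $R(\rho)$ is $(\rho,s)$-saturated, and all steps leading to it have ratio at least $\rho$.

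### 3.3 The refill step

Let $x$ be a stack with levels $S_1\supseteq S_2\supseteq\cdots$. The *chain of $x$* is the greedy chain from $S_1$ at scale $\sigma$. The *hulls of $x$* are the sets
$$H(\rho)=\operatorname{core}_\rho(R(\rho)).$$
They are nested, so there are at most $n+1$ of them, and they can be computed by Proposition 1. The *excess* of $x$ measures how much it overfills them:
$$e(\rho)=\max\{0,\ W_{H(\rho)}(x)-W(H(\rho))\},\qquad \bar e=\max_\rho e(\rho).$$
We discard the levels $S_2,S_3,\dots$ and recover their weight by moving along the chain.

**Proposition 7.** *Some member $R$ of the chain of $x$ satisfies*
$$P(R)\ge P(x)-\int_0^\infty e(\rho)\,d\rho,\qquad |W(R)-W(x)|\le\bar e+2\sigma.$$

*Proof.* Define
$$\alpha(\rho)=W(R(\rho)\setminus S_1),\qquad \beta(\rho)=\sum_{j\ge2}W(\operatorname{core}_\rho(S_j)),\qquad \bar\beta=\sum_{j\ge2}W(S_j).$$
Summing the profits of the closure layers of each $G[S_j]$ gives
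$$\sum_{j\ge2}P(S_j)=\int_0^\infty\beta(\rho)\,d\rho-\int_{-\infty}^0\big(\bar\beta-\beta(\rho)\big)\,d\rho.\tag{2}$$
By Lemma 5(b), $\operatorname{core}_\rho(S_j)\subseteq H(\rho)$. Therefore
$$e(\rho)\ge\sum_{j\ge2}W(S_j\cap H(\rho))-W(H(\rho)\setminus S_1)\ge\beta(\rho)-\alpha(\rho).\tag{3}$$

Let $g$ be the piecewise linear function through the points $\big(W(R_t\setminus S_1),P(R_t\setminus S_1)\big)$. Its slope is at least $\rho$ on $[0,\alpha(\rho)]$. Integrating the slope, we get for every $\tau$ in the domain of $g$
$$g(\tau)\ge\int_0^\infty\min\{\tau,\alpha(\rho)\}\,d\rho-\int_{-\infty}^0\max\{0,\tau-\alpha(\rho)\}\,d\rho.\tag{4}$$

Choose
$$\tau=\max\big\{\min\{\alpha(0),\bar\beta\},\ \bar\beta-\bar e\big\}.$$
Letting $\rho\to-\infty$ in (3) shows that $\tau$ lies in the domain of $g$. The function $\alpha$ is nonincreasing, so for $\rho>0$ inequality (3) gives
$$\min\{\tau,\alpha(\rho)\}\ge\min\{\bar\beta,\alpha(\rho)\}\ge\beta(\rho)-e(\rho).$$
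For $\rho\le0$ it gives
$$\max\{0,\tau-\alpha(\rho)\}\le\max\{0,\bar\beta-\bar e-\alpha(\rho)\}\le\bar\beta-\beta(\rho).$$
Comparing (4) with (2), we obtain
$$P(S_1)+g(\tau)\ge P(x)-\int_0^\infty e(\rho)\,d\rho.$$
Also $W(S_1)+\tau$ lies between $W(x)-\bar e$ and $W(x)$. Either $\tau$ corresponds to a member of the chain, or it lies inside a step. In the latter case one end of that step has value at least $g(\tau)$, and is within $2\sigma$ of $\tau$. ∎

## 4 The number of distant hulls

The *distance* between two sets of vertices is the weight of their symmetric difference.

**Proposition 8.** *For every $\sigma,\delta>0$ there is a number $N(\sigma,\delta)$ with the following property. In a normalized instance, every family of hulls, for arbitrary values of $\rho$, whose pairwise distances exceed $\delta$ has at most $N(\sigma,\delta)$ members.*

We use Ramsey's theorem [18] and two other classical results.

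- *Haussler [10].* If a family of sets has VC-dimension at most $d$, and its pairwise distances under a probability measure exceed $\delta$, then it has at most $\mathrm e(d+1)(2\mathrm e/\delta)^d$ members.
- *Hanani–Tutte [21].* In every drawing of $K_5$ in the plane in general position, some two edges without a common endpoint cross an odd number of times.

*Proof.* Order the hulls by nonincreasing $\rho$, and let $k=\lceil1/\sigma\rceil$. By Lemma 5, whenever $H$ precedes $H'$, the graph $G[H\setminus H']$ has at most $k$ components. Number these components from $1$ to at most $k$.

*Step 1: independent hulls.* Let $r$ be sufficiently large in terms of $k$. If the family is large enough, Haussler's theorem shows that it shatters a set of $2^r$ vertices. Indexing those vertices by the subsets of $\{1,\dots,r\}$, we find hulls $H_1,\dots,H_r$ with the following property. For every $X\subseteq\{1,\dots,r\}$, some vertex $v_X$ belongs to $H_i$ exactly when $i\in X$. We may number these hulls consistently with the chosen order.

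*Step 2: one component in each difference.* Color each set $Y=\{y_1<\dots<y_{13}\}\subseteq\{1,\dots,r\}$ as follows. For every $s<t$, record the number of the component of $G[H_{y_s}\setminus H_{y_t}]$ that contains $v_{Y\setminus\{y_t\}}$. There are at most $k^{78}$ colors. For large $r$, Ramsey's theorem gives indices
$$c_1<d_1<c_2<d_2<\dots<c_{12}<d_{12}$$
all of whose 13-element subsets have the same color.

Put $T_s=H_{c_s}$. For $Z\subseteq\{1,\dots,12\}$, put
$$X(Z)=\{c_s:s\in Z\}\cup\{d_s:s\notin Z\},\qquad u_Z=v_{X(Z)}.$$
Then $u_Z\in T_s$ exactly when $s\in Z$. If $s<t$, $s\in Z$ and $t\notin Z$, then $c_s$ and $c_t$ are the $s$-th and $t$-th elements of $X(Z)\cup\{c_t\}$. Consequently:

$(*)$ For $s<t$, all vertices $u_Z$ in $T_s\setminus T_t$ lie in one component of $G[T_s\setminus T_t]$.

*Step 3: a drawing of $K_5$.* Label the ten edges of $K_5$ by $2,\dots,11$. Represent its $i$-th node by $u_{Z_i}$, where $Z_i$ consists of $1$ and the labels of the four edges at that node. All five nodes lie in $T_1\setminus T_{12}$. For $2\le s\le11$, the set $T_s$ contains exactly two of them, the endpoints of edge $s$. By $(*)$, we can draw edge $s$ along a path $\pi_s$ of $G[T_s\setminus T_{12}]$, in a fixed plane drawing of $G$. Perturb all the curves under consideration slightly into general position, keeping their endpoints. Disjoint paths remain disjoint.

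Let $s<t$ be edges without a common endpoint. By $(*)$, the endpoints of $s$ are also joined by a path $\pi'$ in $G[T_s\setminus T_t]$, which avoids $\pi_t$. Again by $(*)$, the endpoints of $t$ are joined by a path in $G[T_1\setminus T_s]$. This path avoids the closed curve formed by $\pi_s$ and $\pi'$. Hence $\pi_t$ crosses that closed curve an even number of times, and so it crosses $\pi_s$ an even number of times. This contradicts the Hanani–Tutte theorem. ∎

## 5 The Stack-and-Refill (`SaR`) algorithm

Put $\eta=\sigma^2$.

### 5.1 Controlling the excess

The following procedure maintains *records* $(H,Q,b_H)$. Here $H$ is a hull, $b_H$ is a guess for the weight of the desired solution inside $H$, and $Q\supseteq H$ is a nearby hull. The set $Q$ is needed because a stack can have very large entries on a set of small weight. To *branch* on a number means to try all multiples of $1/L$ in $[0,1]$.

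**Algorithm 1: procedure `Tighten`, for a tractable family $\mathcal X$.**

1. Branch on $b$, and start with no records.
2. Find $x\in\mathcal X$ maximizing $P(x)$, subject to $W(x)=b$ and to $W_Q(x)\le b_H+\eta/2$ for every record. If there is none, abandon the branch.
3. If a hull $H'$ of $x$ is at distance greater than $\eta/2$ from the set $H$ of every record, branch on $b_{H'}$, add the record $(H',H',b_{H'})$, and go to step 2.
4. If there are a hull $H'$ of $x$ and a record $(H,Q,b_H)$ such that $H'$ is within distance $\eta/2$ of $H$ and $H'\not\subseteq Q$, replace $Q$ by $H'$ and go to step 2.
5. Output $x$ and end the branch.

**Lemma 9.** *`Tighten` runs in polynomial time. For every closed $S^\circ$ with $\mathbf 1_{S^\circ}\in\mathcal X$, it outputs a stack $x$ with $P(x)\ge P(S^\circ)$, $W(x)=W(S^\circ)$, and*
$$e(\rho)\le\max\{0,\ \eta-W(H(\rho)\setminus S^\circ)\}\qquad\text{for all }\rho.\tag{5}$$

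*Proof.* By Proposition 8, a branch creates at most $N(\sigma,\eta/2)$ records. So there are polynomially many branches, and step 2 has a bounded number of constraints. In step 4, the hulls $H'$ and $Q$ are within distance $\eta\le\sigma$ of each other. By Lemma 5(c), the one with the larger parameter is contained in the other. Thus $Q$ grows strictly, and step 4 is executed at most $n$ times per record.

Consider the branch with $b=W(S^\circ)$ and $b_H=W(H\cap S^\circ)$ for every record. The stack $\mathbf 1_{S^\circ}$ is always feasible there, because $W(Q\setminus H)\le\eta/2$. Hence the output $x$ satisfies $P(x)\ge P(S^\circ)$. At termination, each hull $H'$ of $x$ is within distance $\eta/2$ of some recorded $H$, and is contained in the corresponding $Q$. Therefore
$$W_{H'}(x)\le W_Q(x)\le W(H\cap S^\circ)+\eta/2\le W(H'\cap S^\circ)+\eta.$$
Subtracting $W(H')$ gives (5). ∎

### 5.2 Main algorithm

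By (5) and Proposition 7, profit can be lost only through a hull with positive parameter that lies almost entirely inside the desired solution. Such a hull can be added to that solution at little cost in weight and no cost in profit. We deal with heavy hulls of this kind by recursion, and with light ones by a preliminary greedy chain.

**Algorithm 2: `SaR`$(G)$.**

1. Construct the family $\mathcal X$ of Proposition 4 with $\gamma=\eta$.
2. Compute the greedy chain $K_0\subset K_1\subset\cdots$ from $\emptyset$ at scale $\sigma/2$.
3. For each member $K$ of this chain, run `Tighten` in $G-K$ on the restrictions of the members of $\mathcal X$ to $V\setminus K$. For each output $x$, put into a list $\mathcal L$ all sets $K\cup R$ with $R$ in the chain of $x$, and all sets $K\cup H$ with $H$ a hull of $x$. Chains and hulls are taken in $G-K$.
4. Return the members of $\mathcal L$, together with all sets $K'\cup S$ such that $K'\in\mathcal L$, $W(K')>\sigma/2$, and $S$ is returned by `SaR`$(G-K')$.

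The restrictions in step 3 form a tractable family of stacks of $G-K$, and all returned sets are closed.

**Lemma 10.** *For every closed $S^*$, at least one of the following holds.*

- (i) *Some $S\in\mathcal L$ has $P(S)\ge P(S^*)$ and $|W(S)-W(S^*)|\le3\eta+2\sigma$.*
- (ii) *Some $K'\in\mathcal L$ with $W(K')>\sigma/2$ is contained in a closed set $S'$ with $P(S')\ge P(S^*)$ and $|W(S')-W(S^*)|\le3\eta$.*

*Proof.* Proposition 4, with $\rho=0$, gives a closed $S^\circ$ with $\mathbf 1_{S^\circ}\in\mathcal X$, $P(S^\circ)\ge P(S^*)$ and $|W(S^\circ)-W(S^*)|\le\eta$.

Define $K(\rho)$ from the chain of step 2 as in Section 3.2. It is $(\rho,\sigma/2)$-saturated, and it is $\rho$-solid by Lemma 5(a). Let $\lambda$ be the largest $\rho>0$ with $W(K(\rho)\setminus S^\circ)>\eta$, or $\lambda=0$ if there is none. Let $K$ be the value of $K(\rho)$ for $\rho$ slightly above $\lambda$, and put $\omega=W(K\setminus S^\circ)$. Then $\omega\le\eta$ and
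$$P(S^\circ\cup K)\ge P(S^\circ)+\lambda\omega.\tag{6}$$
Moreover, every nonempty closed set of $G-K$ of weight at most $\sigma/2$ has ratio at most $\lambda$.

Let $x$ be the stack given by Lemma 9 for the closed set $S^\circ\setminus K$ of $G-K$. By (5), $\bar e\le\eta$.

Suppose first that $e(\rho)>0$ for some $\rho>\lambda$. Then $H(\rho)$ is nonempty and has ratio at least $\rho$, so its weight exceeds $\sigma/2$. By (5), $W(H(\rho)\setminus S^\circ)<\eta$. The set $K'=K\cup H(\rho)$ belongs to $\mathcal L$, is $0$-solid by Lemma 5(a), and satisfies $W(K'\setminus S^\circ)\le2\eta$. So (ii) holds with $S'=S^\circ\cup K'$.

Now suppose that $e(\rho)=0$ for all $\rho>\lambda$. Let $0<\rho\le\lambda$. The steps leading from $K$ to $K(\lambda)$ have weight at most $\sigma$ and ratio at least $\rho$. For each chain member $K_t$ between them, $K_t\setminus K$ is therefore $\rho$-solid in $G-K$. Applying Lemma 5(c) one step at a time gives $K(\lambda)\setminus K\subseteq H(\rho)$. Hence
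$$W(H(\rho)\setminus S^\circ)\ge W(K(\lambda)\setminus S^\circ)-\omega>\eta-\omega,$$
and (5) gives $e(\rho)\le\omega$. Thus $\int_0^\infty e(\rho)\,d\rho\le\lambda\omega$.

Take $R$ from Proposition 7 and put $S=K\cup R$. By (6),
$$P(S)\ge P(S^\circ\cup K)-\lambda\omega\ge P(S^\circ).$$
Also $|W(S)-W(S^\circ)|\le\omega+\bar e+2\sigma\le2\eta+2\sigma$. So (i) holds. ∎

**Theorem 11.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time algorithm with the following guarantee. Given a planar directed acyclic graph with integer profits of arbitrary sign and nonnegative integer weights, it outputs a list of closed sets such that, for every closed $S^*$, some listed $S$ satisfies*
$$P(S)\ge P(S^*),\qquad |W(S)-W(S^*)|\le\varepsilon W(V).$$

*Proof.* Assume $\varepsilon\le1$ and put $\sigma=1/\lceil18/\varepsilon\rceil$.

First consider a normalized instance. Each call of `SaR` takes polynomial time apart from its recursive calls, of which there are polynomially many. Each recursive call removes weight greater than $\sigma/2$, so the depth is at most $2/\sigma$. The total time is therefore polynomial.

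We claim that if $W(V)\le j\sigma/2$, with $j\ge1$, then some returned set has profit at least $P(S^*)$ and weight within $3j\eta+2\sigma$ of $W(S^*)$. In case (i) of Lemma 10 this is immediate. Case (ii) requires $j\ge2$, and then the claim follows by induction for the closed set $S'\setminus K'$ of $G-K'$. For $j=2/\sigma$, the error in weight is at most $8\sigma$.

Now consider a general planar instance. If $W(V)=0$, a maximum closure suffices. Otherwise we use the fact that every planar graph has a subdivision, with at most one new vertex per edge, that admits a two-page embedding computable in polynomial time [4]. Replace each subdivided arc by a directed path whose new vertex has zero profit and weight. The closed sets of the new graph restrict to exactly the closed sets of the old one, with the same profit and weight.

Let $n'$ be the new number of vertices, put $L=n'/\sigma$, and set
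$$w'_i=\frac1L\left(\left\lfloor\frac{Lw_i}{2W(V)}\right\rfloor+1\right).$$
For every set $S$ we have $0\le W'(S)-W(S)/(2W(V))\le\sigma$. In particular the instance with weights $w'$ is normalized. An error of $8\sigma$ in $W'$ corresponds to an error of at most $18\sigma W(V)\le\varepsilon W(V)$ in $W$. The profits have not been changed. ∎

**Corollary 12.** *For planar $G$ and fixed $\varepsilon>0$, if problem (1) is feasible, one can find in polynomial time a closed set $S$ whose profit is at least the optimum of (1), and which satisfies*
$$B_1-\varepsilon W(V)\le W(S)\le B_2+\varepsilon W(V).$$

*Proof.* Take the most profitable listed set in this range of weights. ∎

**Remark 1.** Suppose $B_1=0$, and let $M$ be any closed set of maximum profit. Intersecting a closed set with $M$ does not decrease its profit. We may therefore work in $G[M]$, which reduces the slack to $\varepsilon W(M)$.

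## 6 Finite capacities and planar bisection

We now allow a precedence to be violated at a price. Consider a planar digraph, not necessarily acyclic, with integer arc capacities $c_{ij}\ge0$, integer vertex costs $a_i$ of either sign, and integer weights $w_i\ge0$. For any $S\subseteq V$, define
$$C(S)=\sum_{i\in S}a_i+\sum_{(i,j)\in A:\ i\in S,\ j\notin S}c_{ij}.$$
Up to an additive constant, these are the cut functions of networks that become planar when the source and the sink are deleted.

**Theorem 13.** *For every fixed $\varepsilon>0$, given such an instance, one can compute in deterministic polynomial time a list of vertex sets such that, for every $S^*\subseteq V$, some listed $S$ satisfies*
$$C(S)\le C(S^*),\qquad |W(S)-W(S^*)|\le\varepsilon W(V).$$

*Proof.* Replace each arc $(i,j)$ by a new vertex $z_{ij}$, of weight $0$ and profit $c_{ij}$, with arcs to $i$ and to $j$. Give each original vertex $i$ the profit $-a_i-\sum_{j:(i,j)\in A}c_{ij}$. The new graph is planar and acyclic. A closed set whose original vertices form $S$ has weight $W(S)$ and profit at most $-C(S)$. Equality holds when it contains every $z_{ij}$ with $i,j\in S$. Apply Theorem 11 and restrict the listed sets to $V$. ∎

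**Corollary 14.** *Fix $\varepsilon>0$. Consider an undirected planar graph with nonnegative integer edge costs and vertex weights, whose vertices can be split into two parts of equal weight. One can find in polynomial time a partition into two parts, each of weight at most $(1/2+\varepsilon)W(V)$, whose cut costs no more than a minimum bisection.*

*Proof.* Replace each edge by two opposite arcs, each with the cost of the edge as capacity, and put $a_i=0$. Among the sets listed by Theorem 13 with weight within $\varepsilon W(V)$ of $W(V)/2$, take the cheapest. ∎

## 7 Conclusion

On planar precedence graphs, the gaps between nested closures can be filled in polynomial time with no loss of profit, provided the weight may move by a fixed, arbitrarily small fraction of the total. This holds for profits of both signs and for finite arc capacities. It gives near-bisections of planar graphs that cost no more than an optimal bisection.

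Several questions remain. Our bound on the exponent comes from Ramsey's theorem and is a tower of exponentials, of fixed height, in $1/\varepsilon$. A direct proof of Proposition 8 could lower it considerably. We also do not know whether the slack $\varepsilon W(V)$ can be replaced by $\varepsilon W(S^*)$, since a very light solution can have many heavy holes. Our result does not decide the complexity of exact planar bisection with unit weights.

Finally, the precedence graphs of three-dimensional block models are not planar and are not covered here. The topology of the graph enters the analysis only through Propositions 4 and 8. Proving those two statements for another class of graphs closed under vertex deletion would extend Theorem 11 to that class.

## References

1. G. Borradaile, B. Heeringa, G. Wilfong. The knapsack problem with neighbour constraints. *J. Discrete Algorithms* 16 (2012).
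2. S. Buzaglo, R. Pinchasi, G. Rote. Topological hypergraphs. In *Thirty Essays on Geometric Graph Theory*, Springer, 2013.
3. R. Chicoisne, D. Espinoza, M. Goycoolea, E. Moreno, E. Rubio. A new algorithm for the open-pit mine production scheduling problem. *Oper. Res.* 60 (2012).
4. E. Di Giacomo, W. Didimo, G. Liotta, S. K. Wismath. Curve-constrained drawings of planar graphs. *Comput. Geom.* 30 (2005).
5. V. Dose, F. Furini, M. Locatelli. Parametric maximum closure on precedence forests. arXiv preprint, June 2026.
6. A. E. Feldmann, P. Widmayer. An $O(n^4)$ time algorithm to compute the bisection width of solid grid graphs. *Algorithmica* 71 (2015).
7. K. Fox, P. N. Klein, S. Mozes. A polynomial-time bicriteria approximation scheme for planar bisection. *STOC*, 2015.
8. G. Gallo, M. D. Grigoriadis, R. E. Tarjan. A fast parametric maximum flow algorithm and applications. *SIAM J. Comput.* 18 (1989).
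9. N. Garg, H. Saran, V. V. Vazirani. Finding separator cuts in planar graphs within twice the optimal. *SIAM J. Comput.* 29 (1999).
10. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69 (1995).
11. D. S. Hochbaum, A. Chen. Performance analysis and best implementations of old and new algorithms for the open-pit mining problem. *Oper. Res.* 48 (2000).
12. D. S. Hochbaum, D. B. Shmoys. Using dual approximation algorithms for scheduling problems: theoretical and practical results. *J. ACM* 34 (1987).
13. D. S. Johnson, K. A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees. *Math. Oper. Res.* 8 (1983).
14. S. G. Kolliopoulos, G. Steiner. Partially ordered knapsack and applications to scheduling. *Discrete Appl. Math.* 155 (2007).
15. H. Lerchs, I. F. Grossmann. Optimum design of open-pit mines. *Trans. CIM* 68 (1965).
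16. C. Meagher, R. Dimitrakopoulos, D. Avis. Optimized open pit mine design, pushbacks and the gap problem: a review. *J. Mining Sci.* 50 (2014).
17. J. K. Park, C. A. Phillips. Finding minimum-quotient cuts in planar graphs. *STOC*, 1993.
18. F. P. Ramsey. On a problem of formal logic. *Proc. London Math. Soc.* 30 (1930).
19. S. Rao. Faster algorithms for finding small edge cuts in planar graphs. *STOC*, 1992.
20. P. W. Shor, C. J. Van Wyk. Detecting and decomposing self-overlapping curves. *Comput. Geom.* 2 (1992).
21. W. T. Tutte. Toward a theory of crossing numbers. *J. Combin. Theory* 8 (1970).
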